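# Padding the Simplex and the Price of One More Terminal in Multiway Cut

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\tau_k$ be the integrality gap of the simplex relaxation of Multiway-Cut with $k$ terminals. Several rounding algorithms improve by a term of order $1/k$ when $k$ is finite. We ask whether this reflects the problem itself, and show that it does: the quantity $(1-\frac1k)(\frac1{\tau_k}-\frac34)$ never increases with $k$. Since Buchbinder, Naor and Schwartz proved that the gap stays below $4/3$, it follows that every additional terminal strictly increases the gap. In particular, no fixed number of terminals attains the worst case.

The increase $\tau_{k+1}-\tau_k$ is at least $\Omega(k^{-2})$ and at most $O(k^{-3/2})$. For fractional solutions with a fixed even denominator it is exactly of order $k^{-2}$. The proof is algorithmic, and improves every rounding scheme of ratio below $4/3$ as a black box. Applied to the scheme of Brakensiek, Huang, Potechin and Zwick, it gives a randomized $(1.2787-\frac1{20k})$-approximation.

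**Keywords:** Multiway cut, integrality gap, simplex, isolating cuts, exponential clocks

## 1. INTRODUCTION

An instance of Multiway-Cut is an undirected graph $G=(V,E)$ with nonnegative edge weights $w$ and terminals $t_1,\dots,t_k$. One seeks a lightest set of edges whose removal leaves no two terminals connected. Dahlhaus *et al.* [10] obtained a $2(1-1/k)$-approximation by cutting off each terminal separately. Călinescu *et al.* [7] introduced a relaxation that places the vertices in the simplex $\Delta_k$, and rounded it within $3/2-1/k$. Manokaran *et al.* [15] showed that, assuming the unique games conjecture, no polynomial-time algorithm beats its integrality gap $\tau_k$.

Buchbinder, Naor and Schwartz [6] rounded the relaxation using exponential clocks and a distortion of the simplex. They obtained the ratio $\frac43-\frac4{9k-6}$, and then a ratio below $1.3239$ for all $k$. The current bounds on $\tau=\lim_k\tau_k$ are $1.2325\le\tau\le1.2787$, due to Chakarov and Makarychev [8] and to Brakensiek *et al.* [4].

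The $1/k$ saving in [6] comes from a feature of one particular algorithm: all leftover vertices go to a random last terminal. An optimal rounding need not have this feature. Adding an isolated terminal shows that $\tau_k\le\tau_{k+1}$, and the first few terms are known to differ, since $\tau_2=1$, $\tau_3=12/11$ [9, 13] and $\tau_4\ge9/8$ [2]. However, the known bounds are consistent with the sequence being eventually constant. This leads to our question.

*Does every additional terminal make the relaxation worse, and by how much?*

We answer it without determining $\tau$. The number $4/3$, which appears in [6] as the guarantee of one algorithm, turns out to be the fixed point of a recursion that the gaps themselves obey.

### 1.1 Our Results

Our main result is a monotonicity formula.

**Theorem 1.** *For all $2\le k\le K$,*
$$\Big(1-\frac1k\Big)\Big(\frac1{\tau_k}-\frac34\Big)\ \ge\ \Big(1-\frac1K\Big)\Big(\frac1{\tau_K}-\frac34\Big).$$

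Both sides are positive by [6], so $\tau_k<\tau_K$ whenever $k<K$. The next theorem bounds the increase from both sides.

**Theorem 2.** *For every $k\ge2$,*
$$\frac1{25k^2}\le\tau_{k+1}-\tau_k\le\frac{228}{k^{3/2}}\qquad\text{and}\qquad\frac1{25k}\le\tau-\tau_k\le\frac{570}{\sqrt k}.$$

The constant $1/25$ uses the computer-assisted bound of [4]. With the bound of [6] alone it becomes $1/142$. Thus the hardness factor of [15] strictly increases with every terminal. Moreover, an instance whose gap is within $\varepsilon$ of $\tau$ needs $\Omega(1/\varepsilon)$ terminals, and $O(1/\varepsilon^2)$ terminals suffice.

The proof of Theorem 1 yields an algorithm. An *$\alpha$-scheme* is a random partition of the simplex that separates any two points with probability at most $\alpha$ times their distance (Section 2).

**Theorem 3.** *Let $\alpha<4/3$. Suppose that for every $K$ there is an $\alpha$-scheme on $\Delta_K$ that can be run on $n$ given points in time polynomial in $n$ and $K$. Then Multiway-Cut has a randomized polynomial-time algorithm with ratio*
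$$\frac{\alpha}{1+(1-3\alpha/4)/k}.$$
*In particular, it has a $(1.2787-\frac1{20k})$-approximation.*

Brakensiek *et al.* [4] give separate, better ratios for $k\le10$. For each $k\ge11$, Theorem 3 improves the best published ratio we know of. The gain is small, and a direct analysis of their scheme may well give more. The point is that the gain holds for every scheme, including future ones.

The two exponents in Theorem 2 do not match. They do match when the denominators are bounded. Let $\tau_{k,r}$ be the gap with respect to fractional solutions whose coordinates are multiples of $1/r$.

**Theorem 4.** *Let $r\ge2$ be even. Theorem 1 holds for $\tau_{k,r}$, with equality when $r=2$. For all $k\ge r$,*
$$\frac1{25k^2}\le\tau_{k+1,r}-\tau_{k,r}\le\frac{90\,r}{k^2}.$$

None of these results changes the known bounds on $\tau$ itself.

### 1.2 Techniques

We use two transformations of schemes. The first removes terminals and gains, and the second adds a terminal and loses little.

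For the first, we run a scheme on $\Delta_K$, although the instance occupies only the face $\Delta_k$. Every vertex that receives one of the $K-k$ dummy labels is handed to a single random terminal. This saves part of the boundary of the dummy region, so we must show that this boundary is heavy.

We show that a symmetric scheme of ratio below $4/3$ is forced to use dummy labels at every point with no coordinate above $1/2$. These points separate the terminals from one another. Hence the probability of a dummy label yields an isolating cut for every terminal. If the isolating cuts are heavy, the saving is large. If they are light, the algorithm of Dahlhaus *et al.* is already good.

For the second transformation, two random terminals share one coordinate of $\Delta_k$, and exponential clocks divide its territory between them. This is expensive only where both of their coordinates are positive. A distortion that discards small values makes that event rare.

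### 1.3 Related Work

The upper bound on $\tau$ was also improved by Karger *et al.* [13] and by Sharma and Vondrák [16]. Freund and Karloff [11] proved $\tau_k\ge8/(7+\frac1{k-1})$. Their bound is Theorem 1 started from $\tau_2=1$. Angelidakis *et al.* [2] improved it to $6/(5+\frac1{k-1})$ by restricting a scheme to a face and merging the labels outside that face. The later lower bounds [3, 5, 8] use their framework. We borrow this restriction, but use it to improve a scheme on a face of arbitrary dimension.

The counting in Lemma 1 has known special cases. For an edge midpoint it is the triangle of [11], which also underlies the local bounds of [5]. For uniform vectors it is closely related to the gap example of Kleinberg and Tardos [14] and to a bound of Angel and Spinka [1]. We need it at every point of the simplex.

The random last terminal is from [7, 6], and moving distorted mass to a spare coordinate is from [6, Section 4.1]. Exponential clocks were introduced as a rounding method by Ge *et al.* [12]. We are not aware of an earlier comparison of $\tau_k$ and $\tau_{k+1}$, for general $k$, beyond $\tau_k\le\tau_{k+1}$.

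## 2. PRELIMINARIES

### 2.1 The Relaxation and Its Schemes

Let $\Delta_k=\{u\in\mathbb R^k_{\ge0}:\sum_iu_i=1\}$ and $d(u,v)=\frac12\|u-v\|_1$. A fractional solution maps each vertex to a point of $\Delta_k$, with $t_i$ mapped to the unit vector $e_i$. We identify a vertex with its point. The value of the solution is
$$\mathrm{val}=\sum_{(u,v)\in E}w(u,v)\,d(u,v).$$

For even $r$, let $\Delta_{k,r}$ consist of the points whose coordinates are multiples of $1/r$. We also allow $r=\infty$, with $\Delta_{k,\infty}=\Delta_k$. Let $\tau_{k,r}$ be the least $\alpha$ such that $\mathrm{OPT}\le\alpha\cdot\mathrm{val}$ for every $k$-terminal instance and every fractional solution in $\Delta_{k,r}$. Then $1\le\tau_{k,r}\le\tau_{k,\infty}=\tau_k<4/3$, where the last inequality is from [6].

An *$\alpha$-scheme* on $\Delta_{k,r}$ is a random map $\ell:\Delta_{k,r}\to[k]$ with $\ell(e_i)=i$ for all $i$ and
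$$\Pr[\ell(u)\ne\ell(v)]\le\alpha\,d(u,v)\qquad\text{for all }u,v.$$
It is *symmetric* if its distribution is unchanged when the same permutation is applied to the coordinates and to the labels. Applying a uniformly random permutation makes any scheme symmetric.

**Fact 1.** *$\tau_{k,r}$ is the least $\alpha$ for which a symmetric $\alpha$-scheme on $\Delta_{k,r}$ exists.*

For $r=\infty$ this is due to Karger *et al.* [13]. For finite $r$ it is linear programming duality. If no $\alpha$-scheme exists, there are weights on the pairs of points for which every labeling costs more than $\alpha\sum w(u,v)d(u,v)$, and these weights form an instance. The converse is linearity of expectation.

A *step* moves mass $\delta$ from one coordinate to another, with $\delta=1/r$ when $r$ is finite. Any two points $u,v$ are joined by a chain of steps of total length $d(u,v)$. It therefore suffices to verify the inequality defining a scheme on steps.

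### 2.2 Isolating Cuts and Exponential Clocks

Let $C_i$ be the weight of a minimum cut between $t_i$ and the other terminals, and let $I=\sum_iC_i$. The union of the $k-1$ lightest of these cuts is a multiway cut of weight at most $(1-1/k)I$ [10].

The exponential clocks algorithm draws independent $Z_i\sim\exp(1)$ and gives a point $z$ the label $\operatorname{argmin}_iZ_i/z_i$. It is a $2$-scheme [6, Lemma 1].

## 3. ALGORITHM I – PADDING WITH DUMMY TERMINALS

Fix $2\le k<K$, an even or infinite $r$, and a symmetric $\alpha$-scheme $\ell$ on $\Delta_{K,r}$ with $\alpha<4/3$. We regard $\Delta_{k,r}$ as a face of $\Delta_{K,r}$ by appending zeros. The labels $k+1,\dots,K$ are called *dummy*.

> **Algorithm 1:** Padding
> 1. Draw $\ell$, and independently draw a uniform $j\in[k]$.
> 2. Set $\ell'(u)=\ell(u)$ if $\ell(u)\le k$, and $\ell'(u)=j$ otherwise. Let $A$ be the set of edges separated by $\ell'$.
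> 3. Let $B$ be the union of the $k-1$ lightest minimum isolating cuts.
> 4. Return the lighter of $A$ and $B$.

Both $A$ and $B$ are multiway cuts.

### 3.1 Geometric Interpretation

Consider the three edge midpoints of $\Delta_3$. They form a closed tour of length $3/2$. A scheme that gives each midpoint a label from its support cannot give all three the same label. It therefore cuts the tour at least twice, and has ratio at least $4/3$.

The same phenomenon occurs at every point $u$ that has a zero coordinate. Exchanging that coordinate with each positive coordinate in turn produces a tour of length $1+\|u\|_\infty$, and no label belongs to the support of every point on it. When $\|u\|_\infty\le1/2$, this tour is no longer than the triangle of midpoints.

### 3.2 Analysis

**Lemma 1.** *Let $u\in\Delta_{K,r}$ and $u_z=0$. Then*
$$\Pr[\ell(u)=z]\ \ge\ \frac1K\Big(1-\alpha\cdot\frac{1+\|u\|_\infty}2\Big).$$

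*Proof.* By symmetry, assume that $u_1\ge\dots\ge u_s>0$ are the positive coordinates. Let $v^0=u$. For $1\le i\le s$, let $v^i$ be $u$ with coordinates $i$ and $z$ exchanged.

We have $d(v^0,v^1)=u_1$ and $d(v^s,v^0)=u_s$. For $1\le i<s$, the points $v^i$ and $v^{i+1}$ differ in coordinates $i$, $i+1$ and $z$, so
$$d(v^i,v^{i+1})=\tfrac12\big(u_i+u_{i+1}+(u_i-u_{i+1})\big)=u_i.$$
The closed tour $v^0,v^1,\dots,v^s,v^0$ therefore has length $1+u_1$. Unless all its points receive the same label, at least two of its edges are separated. Hence
$$\Pr[\text{all points receive the same label}]\ge1-\alpha(1+u_1)/2.$$

Let $\phi=\Pr[\ell(u)=z]$. By symmetry, $\Pr[\ell(v)=i]=\phi$ whenever $v$ is a permutation of $u$ and $v_i=0$. Every label $i\in[K]$ has a zero coordinate at some point of the tour: at $v^i$ if $i\le s$, and at $v^0$ otherwise. So all points receive label $i$ with probability at most $\phi$. Summing over $i$ bounds the displayed probability by $K\phi$. □

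Define
$$\gamma=\Big(1-\frac kK\Big)\Big(1-\frac{3\alpha}4\Big)>0 .$$

**Lemma 2.** $\ \mathbb E[w(A)]\le\alpha\cdot\mathrm{val}-\gamma I/k$.

*Proof.* For $u\in\Delta_{k,r}$, let $g(u)$ be the probability that $\ell(u)$ is dummy. Then $g(e_i)=0$. Summing Lemma 1 over the dummy labels gives
$$g(u)\ge\gamma\qquad\text{whenever }\|u\|_\infty\le1/2.\tag{1}$$

Passing from $\ell$ to $\ell'$ never separates a new pair. With probability at least $|g(u)-g(v)|$, exactly one of $\ell(u),\ell(v)$ is dummy. In that event $\ell$ separates the pair, and $\ell'$ joins it with probability $1/k$. Thus
$$\Pr[\ell'(u)\ne\ell'(v)]\le\alpha\,d(u,v)-\tfrac1k|g(u)-g(v)|.\tag{2}$$

For $i\in[k]$, let $q_i(u)=(\gamma-g(u))_+$ if $u_i>1/2$, and $q_i(u)=0$ otherwise. We claim that for all $u,v\in\Delta_{k,r}$,
$$\Pr[\ell'(u)\ne\ell'(v)]\le\alpha\,d(u,v)-\frac1k\sum_{i=1}^k|q_i(u)-q_i(v)|.\tag{3}$$

*Case 1: for some $i$, no coordinate other than $i$ exceeds $1/2$ at either point.* All $q_m$ with $m\ne i$ vanish at both points. By (1), the formula $q_i=(\gamma-g)_+$ holds at both points, whether or not coordinate $i$ exceeds $1/2$. The sum in (3) is then at most $|g(u)-g(v)|$, and (2) applies.

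*Case 2: $u_i>1/2$ and $v_m>1/2$ for some $i\ne m$.* Then $v_i<1/2$, so there is a point $p\in\Delta_{k,r}$ with $p_i=1/2$ and $d(u,p)+d(p,v)=d(u,v)$. For $r=\infty$, take $p$ on the segment from $u$ to $v$. For even $r$, take it on a chain of steps. No coordinate of $p$ exceeds $1/2$, so Case 1 applies to $(u,p)$ and to $(p,v)$. Adding the two inequalities and using the triangle inequality on each side proves (3).

Finally, $q_i(e_i)=\gamma$, and $q_i$ vanishes at the other terminals. For every $\theta\in(0,\gamma)$, the set $\{u\in V:q_i(u)>\theta\}$ therefore isolates $t_i$. Integrating over $\theta$ gives
$$\sum_{(u,v)\in E}w(u,v)\,|q_i(u)-q_i(v)|\ge\gamma\,C_i .$$
Multiplying (3) by $w(u,v)$ and summing over the edges completes the proof. □

**Lemma 3.** *Algorithm 1 returns a cut of expected weight at most*
$$\frac{\alpha}{1+\gamma/(k-1)}\cdot\mathrm{val}.$$

*Proof.* Let $M$ be the expected weight returned. Since $M\le w(B)\le(1-1/k)I$, we have $I/k\ge M/(k-1)$. By Lemma 2,
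$$M\le\mathbb E[w(A)]\le\alpha\cdot\mathrm{val}-\gamma M/(k-1).\qquad\square$$

## 4. ALGORITHM II – SHARING A COORDINATE

We now build a scheme on $\Delta_{k+1}$ from a symmetric $\alpha$-scheme $\ell$ on $\Delta_k$. Assume $\alpha\le4/3$ and $k\ge4$. Set
$$\eta=k^{-1/2}\le\tfrac12,\qquad f(s)=\frac{(s-\eta)_+}{1-\eta}.$$
Note that $0\le f(s)\le s$ on $[0,1]$, and $f(1)=1$.

> **Algorithm 2:** Sharing
> 1. Draw distinct $a,b,c\in[k+1]$ uniformly at random. Independently draw $\ell$, with its coordinates and labels indexed by $[k+1]\setminus\{b\}$, and draw exponential clocks for $a,b,c$.
> 2. Map each $u\in\Delta_{k+1}$ to the point $U\in\Delta_k$ given by
> $$U_a=f(u_a)+f(u_b),\qquad U_c=u_c+u_a+u_b-U_a,\qquad U_i=u_i\ \text{ otherwise.}$$
> 3. If $\ell(U)\ne a$, give $u$ the label $\ell(U)$.
> 4. Otherwise, set $y_a=(u_a-\eta/2)_+$, $y_b=(u_b-\eta/2)_+$ and $S=\max\{y_a+y_b,\eta/2\}$. Give $u$ the label among $a,b,c$ that the clocks assign to
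> $$z=\Big(\frac{y_a}S,\ \frac{y_b}S,\ 1-\frac{y_a+y_b}S\Big).$$

Every terminal keeps its label. The points $e_a$ and $e_b$ both map to $U=e_a$, with $z=(1,0,0)$ and $z=(0,1,0)$ respectively. Every other $e_i$ maps to itself.

### 4.1 Geometric Interpretation

The map $u\mapsto U$ folds $\Delta_{k+1}$ onto $\Delta_k$ by identifying $e_a$ with $e_b$. Line 4 then cuts the territory of the identified vertex into pieces, which creates new boundaries.

Suppose $u_b$ is small and $u_a$ grows from zero. The territory passes from $c$ to $a$ while $u_a$ lies between $\eta/2$ and $\eta$. At that stage $U_a$ is still zero, so the territory is rarely selected and the new boundary is cheap. A boundary of constant density appears only when $u_a$ and $u_b$ both reach $\eta/2$, and a point has at most $2/\eta$ coordinates that large.

### 4.2 Analysis

We first need an upper bound to complement Lemma 1.

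**Lemma 4.** *For a symmetric $\alpha$-scheme $\ell$ on $\Delta_{k,r}$, every point $U$ and every label $a$,*
$$\Pr[\ell(U)=a]\le\alpha\,U_a+\frac{1+\alpha}k .$$

*Proof.* For a label $i$, let $U'$ be $U$ with coordinates $a$ and $i$ exchanged. Then $d(U,U')=|U_a-U_i|$, so
$$\Pr[\ell(U)=a]=\Pr[\ell(U')=i]\le\Pr[\ell(U)=i]+\alpha(U_a+U_i).$$
Average over all $k$ labels $i$. □

**Lemma 5.** *Algorithm 2 is an $(\alpha+228\,k^{-3/2})$-scheme.*

*Proof.* Consider a step from $u$ to $u'$ of length $\delta$, and call the two coordinates that change *moving*. By subdividing the step, assume that each moving coordinate is either at most $\eta$ at both ends or at least $\eta$ at both ends. Primes denote the quantities computed from $u'$. Given $a,b,c$, the separation probability is at most
$$\alpha\,d(U,U')+\Pr[\ell(U)=\ell(U')=a]\cdot2\,d(z,z').\tag{4}$$
The probability that at least one of $a,b$ is moving is at most $4/k$. If neither is moving, then $d(U,U')\le\delta$ and $z=z'$.

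*The distortion.* The point $U$ can be formed in two stages. First apply $f$ to coordinates $a$ and $b$, and put the removed mass in a spare coordinate. Among the original coordinates, at most one then rises and at most one falls, each by at most $\delta/(1-\eta)$. So the two resulting points are at distance at most $\delta/(1-\eta)$. Then merge $a$ with $b$, and the spare coordinate with $c$, which does not increase distances.

Hence $d(U,U')\le(1+2\eta)\delta$, and the expectation of the first term of (4) is at most
$$\alpha\delta+\frac4k\cdot\frac43\cdot2\eta\,\delta=\alpha\delta+\frac{32}3k^{-3/2}\delta.\tag{5}$$

*The movement of $z$.* Suppose that only $y_a$ increases, by at most $\delta$, and let $S^+$ be the resulting value of $S$. The second and third coordinates of $z$ do not increase, so $z$ moves by at most $\delta/S^+$. The same holds for $y_b$. Passing through the coordinatewise maximum of $y$ and $y'$ gives
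$$d(z,z')\le\begin{cases}\delta/S&\text{if only one of }a,b\text{ is moving},\\ 2\delta/S&\text{if both are.}\end{cases}\tag{6}$$

Call the pair $\{a,b\}$ *crowded* if one member is moving and the other is either moving or has coordinate greater than $\eta/2$.

*Crowded pairs.* There are at most $1+4/\eta\le9/(2\eta)$ crowded pairs, out of $\binom{k+1}2$. So $\{a,b\}$ is crowded with probability at most $9/(\eta k^2)=9k^{-3/2}$.

We have $U_a\le(y_a+y_b)/(1-\eta)\le2S$, and $1/k=\eta^2\le S$. Lemma 4 therefore gives
$$\Pr[\ell(U)=a]\le\tfrac83S+\tfrac73S=5S.$$
By (6), the second term of (4) is at most $20\delta$. Crowded pairs thus contribute at most
$$180\,k^{-3/2}\delta.\tag{7}$$

*The remaining pairs.* Suppose that exactly one of $a,b$ is moving and the other has coordinate at most $\eta/2$. If the moving coordinate is at least $\eta$ at both ends, then $z$ and $z'$ are the same unit vector.

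Otherwise $U_a=0$, and Lemma 4 gives $\Pr[\ell(U)=a]\le7/(3k)$. By (6), $d(z,z')\le2\delta/\eta$. These pairs contribute at most
$$\frac4k\cdot\frac7{3k}\cdot\frac{4\delta}\eta=\frac{112}3k^{-3/2}\delta.\tag{8}$$

The sum of (5), (7) and (8) is $(\alpha+228k^{-3/2})\delta$. □

## 5. THE PRICE OF A TERMINAL

*Proof of Theorem 1.* We prove the statement for every even or infinite $r$. Assume $k<K$. By Fact 1, we may apply Lemma 3 with $\alpha=\tau_{K,r}<4/3$. This gives
$$\tau_{K,r}\ge\tau_{k,r}\Big(1+\frac{K-k}{K(k-1)}\Big(1-\frac34\tau_{K,r}\Big)\Big).\tag{9}$$
Divide by $\tau_{k,r}\tau_{K,r}$ and subtract $3/4$ from both sides:
$$\frac1{\tau_{k,r}}-\frac34\ge\Big(\frac1{\tau_{K,r}}-\frac34\Big)\Big(1+\frac{K-k}{K(k-1)}\Big).$$
The last factor equals $(1-1/K)/(1-1/k)$. □

*Proof of Theorem 2.* Take $K=k+1$ in (9). Using $\tau_{k,r}\ge1$ and the bound $\tau_{k+1}\le1.2787$ of [4], we get
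$$\tau_{k+1,r}-\tau_{k,r}\ge\frac{1-\frac34\cdot1.2787}{k^2-1}\ge\frac1{25k^2}.\tag{10}$$
With the bound $1.3239$ of [6], the numerator is still greater than $1/142$.

For $k\ge4$, the upper bound on $\tau_{k+1}-\tau_k$ follows from Fact 1 and Lemma 5. For $k\le3$ it is trivial, since all gaps lie in $[1,4/3]$. The bounds on $\tau-\tau_k$ follow by summation, because $\sum_{j\ge k}j^{-2}\ge1/k$ and $\sum_{j\ge k}j^{-3/2}\le\frac52k^{-1/2}$. □

*Proof of Theorem 3.* Solve the relaxation, symmetrize the given scheme on $\Delta_K$ with $K=k^2$, and run Algorithm 1. The algorithm uses one run of the scheme and $k$ minimum cut computations. The functions $g$ and $q_i$ appear only in the analysis. Since $\gamma/(k-1)=(1-3\alpha/4)/k$, Lemma 3 gives the stated ratio.

The algorithm of [4] is a polynomial-time $1.2787$-scheme for any number of terminals. For $\alpha=1.2787$ we have $1-3\alpha/4=0.040975$. The ratio therefore drops by
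$$\frac{1.2787\cdot0.040975}{k+0.040975}\ge\frac1{20k}.\qquad\square$$

## 6. SOLUTIONS WITH A FIXED DENOMINATOR

This section proves Theorem 4. The monotonicity formula and the lower bound (10) were established in Section 5 for every even $r$. It remains to prove the upper bound and the equality for $r=2$.

### 6.1 Sharing without Distortion

A point of $\Delta_{k+1,r}$ has at most $r$ positive coordinates, so no distortion is needed. Let $k\ge r$, and let $\ell$ be a symmetric $\alpha$-scheme on $\Delta_{k,r}$ with $\alpha=\tau_{k,r}$. Run Algorithm 2 with
$$f(s)=s,\qquad y_a=u_a,\qquad y_b=u_b,\qquad S=\max\{u_a+u_b,1/r\}.$$
Then $U\in\Delta_{k,r}$, and every terminal keeps its label. Consider a step, whose length is $\delta=1/r$. Inequalities (4) and (6) still hold, and now $d(U,U')\le\delta$.

Call $\{a,b\}$ crowded if one member is moving and the other is moving or positive. This has probability at most $2(1+2r)/k^2\le5r/k^2$. Since $U_a\le S$ and $1/k\le1/r\le S$, Lemma 4 gives $\Pr[\ell(U)=a]\le4S$. The second term of (4) is then at most $16\delta$, so crowded pairs contribute at most $80r\delta/k^2$.

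Otherwise, $z\ne z'$ only if one of $a,b$ is moving and $u_a+u_b$ vanishes at one end of the step. Applying Lemma 4 at that end gives
$$\Pr[\ell(U)=\ell(U')=a]\le\frac7{3k}=\frac{7r}{3k}\,\delta.$$
This bounds the additional separation probability directly. One of $a,b$ is moving with probability at most $4/k$, so these pairs contribute at most $28r\delta/(3k^2)$.

Altogether, $\tau_{k+1,r}\le\tau_{k,r}+90r/k^2$.

### 6.2 Half-Integral Solutions

The points of $\Delta_{k,2}$ are the terminals and the midpoints $(e_i+e_j)/2$. Let $p=6(k-1)/(7k-6)$. With probability $p$, run the exponential clocks. Otherwise, give all midpoints the same uniformly random label.

There are two kinds of steps, both of length $1/2$.

1. Two midpoints that share a terminal are separated with probability $2p/3$.
2. A terminal and an adjacent midpoint are separated with probability $p/2+(1-p)(1-1/k)=2p/3$.

Hence $\tau_{k,2}\le4p/3$, which is equivalent to
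$$\Big(1-\frac1k\Big)\Big(\frac1{\tau_{k,2}}-\frac34\Big)\ge\frac18 .$$
The left side is non-increasing in $k$, and is at most $1/8$ at $k=2$. It therefore equals $1/8$ for every $k$. This completes the proof of Theorem 4. □

**Remark 1.** *The value $\tau_{k,2}=8/(7+\frac1{k-1})$ is the bound of Freund and Karloff [11]. For $k\ge3$, the scheme above also meets Lemma 1 with equality at the midpoints. So the constant $3/4$ in that lemma cannot be improved by an argument that uses only half-integral points.*

## 7. OPEN PROBLEMS

The main question left open is the exponent in Theorem 2. Is $\tau-\tau_k=O(1/k)$, perhaps up to logarithmic factors? Algorithm 2 loses most at points with about $\sqrt k$ coordinates of size about $1/\sqrt k$. A better bound seems to require understanding how optimal schemes treat such points.

It would also be interesting to know whether the non-opposite cut bounds of [2], taken on faces of growing dimension, increase strictly as well. If they do, no face of fixed dimension can certify the exact value of $\tau$.

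## 8. REFERENCES

[1] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

[2] H. Angelidakis, Y. Makarychev, and P. Manurangsi. An improved integrality gap for the Călinescu–Karloff–Rabani relaxation for multiway cut. IPCO '17, pages 39–50, 2017.

[3] K. Bérczi, K. Chandrasekaran, T. Király, and V. Madan. Improving the integrality gap for multiway cut. *Math. Program.*, 2020. arXiv:1807.09735.

[4] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes. STOC '26, 2026. arXiv:2603.28700.

[5] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. Improved lower bounds on the approximability of multiway cut using Sherali–Adams relaxations. arXiv:2611.05511, 2026.

[6] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC '13, pages 535–544, 2013.

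[7] G. Călinescu, H. J. Karloff, and Y. Rabani. An improved approximation algorithm for multiway cut. *J. Comput. Syst. Sci.*, 60(3):564–574, 2000.

[8] D. Chakarov and Y. Makarychev. An integrality-gap lower bound of 1.2325 for minimum multiway cut. arXiv:2611.06957, 2026.

[9] W. H. Cunningham and L. Tang. Optimal 3-terminal cuts and linear programming. IPCO '99, pages 114–125, 1999.

[10] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 23:864–894, 1994.

[11] A. Freund and H. J. Karloff. A lower bound of $8/(7+\frac1{k-1})$ on the integrality ratio of the Călinescu–Karloff–Rabani relaxation for multiway cut. *Inf. Process. Lett.*, 75(1–2):43–50, 2000.

[12] D. Ge, S. He, Y. Ye, and J. Zhang. Geometric rounding: a dependent randomized rounding scheme. *J. Comb. Optim.*, 2011.

[13] D. R. Karger, P. N. Klein, C. Stein, M. Thorup, and N. E. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. *Math. Oper. Res.*, 29(3):436–461, 2004.

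[14] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5):616–639, 2002.

[15] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. STOC '08, pages 11–20, 2008.

[16] A. Sharma and J. Vondrák. Multiway cut, pairwise realizable distributions, and descending thresholds. STOC '14, 2014. arXiv:1309.2729.
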